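\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Token Saving in Rollout Control\\ with Token Bucket Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a rollout controller whose transmissions are limited by a token bucket. Jaumann, Wildhagen and Allg\"ower showed that an arbitrarily small terminal penalty on missing tokens brings the bucket level into an upper sector while the plant converges. Their theorem assumes initial feasibility, multi-step terminal conditions on the plant, and a transmission cost that is not a multiple of the token rate. We prove it under the same hypotheses from one short lemma and one telescoping sum, without dissipativity, rotated costs or any imported theorem. The sum also bounds the number of periods in which the level can lie outside the sector. The same argument covers a network with a direct link, under their condition on the weights and provided that the link can be used at the end of the horizon. We further show that the restriction on the transmission cost can be lifted if the plant is continuous at the origin and the origin is interior to its terminal set. An example shows that it cannot be lifted in general.
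\end{abstract}

\section{Introduction}
A control loop that shares a network with other users has to keep its traffic within agreed limits. Rollout control meets such limits by optimizing transmission times and input values together, as in model predictive control (MPC); see \cite{AH14}. The token bucket, brought into control by \cite{LA18}, is a traffic specification (TS) under which unused transmission rights accumulate. A controller can therefore prepare for a later burst of transmissions by saving tokens while the plant is near its set point.

In \cite{WMA19b}, convergence of the plant under rollout control with a token bucket TS was established. The analysis uses the economic MPC theory of \cite{WMA19a}, because the stage cost is not positive definite in the input stored at the actuator. Dissipativity and rotated costs are also the basis of the convergence analysis in \cite{WA20} and in the overview by \cite{WDA21}. In \cite{JWA19}, a terminal cost on the bucket level was added, and the level was shown to converge to an upper sector of the bucket. The proof of this theorem, which is the only one we know of, has three stages. First, the gain of tokens is estimated on eight subsets of the terminal region in three parameter regimes. Second, the four hypotheses of the economic MPC theorem are checked to obtain convergence of the plant. Third, another descent argument is carried out for a rotated problem to obtain convergence of the bucket level.

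In this work, we give a direct proof of that theorem, based on two observations. The input penalized at one time step is the input stored at the next, so a finite sum of the original stage costs already forces the stored input to zero. This removes dissipativity and the rotated problem, and lets a single sum treat plant and bucket together. Moreover, one formula gives the bucket level along the terminal control sequence whether or not the bucket overflows. This removes the partition into subsets and parameter regimes.

The remaining ingredients are known. Shifting an optimal solution and appending a terminal control is the classical MPC argument surveyed by \cite{MRRS00}, with a multi-step version in \cite{KF13}. Summing the resulting inequality is a standard way to bound performance, see \cite{GR08} and \citet[Theorem~2]{WMA19a}. The terminal region and terminal control sequence are those of \cite{WMA19b}. From \cite{JWA19} we take the ideas that this sequence gains a token per period and that the sector can be read off from the last predicted bucket level.

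Section~\ref{sec:setup} fixes the model and the controller. The complete proof of the main theorem is contained in Sections~\ref{sec:prelim} and~\ref{sec:conv}, and does not depend on anything after them. Section~\ref{sec:integer} addresses a conjecture of \cite{JWA19}, and Section~\ref{sec:link} applies the argument to their network with a direct link. Two counterexamples follow in Section~\ref{sec:examples}, and Section~\ref{sec:summary} concludes.

We write $\I$ for the integers, $\I_{[a,b]}$ for those in $[a,b]$, and $\I_{\ge a}$ for those not smaller than $a$. For a positive definite matrix $A$, written $A>0$, we set $\|v\|_A^2\coloneqq v^TAv$.

\section{Problem Setup and Refilling Mechanism}\label{sec:setup}
\subsection{Plant and Network}
The setup is that of \cite{JWA19}. The overall state $x=(x_p,u_s,\beta)$ consists of the plant state, the input stored at the actuator and the bucket level. The control $u=(u_c,\gamma)$ consists of an input value and the decision $\gamma\in\{0,1\}$ whether to transmit it. The plant receives $u_p\coloneqq\gamma u_c+(1-\gamma)u_s$, and
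\begin{equation}\label{eq:dyn}
\begin{aligned}
x_p(k+1)&=f_p(x_p(k),u_p(k)),\\
u_s(k+1)&=u_p(k),\\
\beta(k+1)&=\min\{\beta(k)+g-\gamma(k)c,\,b\},
\end{aligned}
\end{equation}
where $f_p(0,0)=0$. The token rate $g$, the transmission cost $c$ and the bucket size $b$ are integers with $1\le g\le c\le b$, and $q\coloneqq\lceil c/g\rceil$. The constraints are
\[
x\in\X\coloneqq\X_p\times\U_p\times\I_{[0,b]},\qquad u\in\U\coloneqq\U_p\times\{0,1\},
\]
with closed sets $\X_p\subseteq\R^{n_p}$ and $\U_p\subseteq\R^{m_p}$ that contain the origin. The stage cost is
\[
\ell(x,u)\coloneqq\|x_p\|_Q^2+\|u_p\|_R^2,\qquad Q,R>0.
\]

\subsection{Rollout Control Scheme}
Let $\X_f\subseteq\X$ be a terminal region and $V_f:\X_f\to[0,\infty)$ a terminal cost, both specified below. A \emph{plan} of length $n$ from $x$ is a sequence $u_0,\dots,u_{n-1}\in\U$ whose trajectory $x_0=x,x_1,\dots,x_n$ stays in $\X$ and ends in $\X_f$. Its \emph{cost} is
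\[
\sum_{i=0}^{n-1}\ell(x_i,u_i)+V_f(x_n)\ \ge 0.
\]
Fix $M=rq$ with $r\in\I_{\ge1}$ and a horizon $N\in\I_{\ge M}$. The problem $\Prob(x)$ is to find a cheapest plan of length $N$ from $x$, and $V^*(x)$ denotes its cost. At each time $jM$, $j\in\I_{\ge0}$, the controller solves $\Prob(x(jM))$ and executes the first $M$ steps of the optimal plan. We write $\beta^*(N|jM)$ for the bucket level at which this plan ends. As in \cite{JWA19}, the scheme presupposes that the minimum is attained when the problem is feasible. Any minimizer may be used.

\subsection{Refilling Mechanism}
Missing tokens are penalized through the terminal cost
\[
V_f(x)\coloneqq V_{f,p}(x_p)+V_{f,\beta}(\beta),\qquad V_{f,\beta}(\beta)\coloneqq\sigma(b^2-\beta^2),\qquad\sigma>0.
\]
Since $(\beta+1)^2-\beta^2\ge1$, each additional token lowers $V_{f,\beta}$ by at least $\sigma$.

\section{Convergence of the Bucket Level to the Upper Sector}\label{sec:sector}
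\subsection{Preliminaries}\label{sec:prelim}
Let $f_{p,i}(x_p,v)$ be the plant state reached from $x_p$ when the input $v$ is held for $i$ steps, with $f_{p,0}(x_p,v)=x_p$. The following are Assumptions 1--3 of \cite{JWA19}.

\begin{ass}\label{ass:set}
There are a closed set $\X_{f,p}\subseteq\X_p$ with $0\in\X_{f,p}$ and a map $k_p:\X_{f,p}\to\U_p$ such that every $x_p\in\X_{f,p}$ satisfies $f_{p,i}(x_p,k_p(x_p))\in\X_p$ for $i\in\I_{[1,q-1]}$ and $f_{p,q}(x_p,k_p(x_p))\in\X_{f,p}$.
\end{ass}

\begin{ass}\label{ass:cost}
The function $V_{f,p}:\X_{f,p}\to\R$ is continuous and positive definite, and every $x_p\in\X_{f,p}$ satisfies
\[
\sum_{i=0}^{q-1}\Big(\|f_{p,i}(x_p,k_p(x_p))\|_Q^2+\|k_p(x_p)\|_R^2\Big)\le V_{f,p}(x_p)-V_{f,p}\big(f_{p,q}(x_p,k_p(x_p))\big).
\]
\end{ass}

\begin{ass}\label{ass:ratio}
The ratio $c/g$ is not an integer.
\end{ass}

The terminal region is
\[
\X_f\coloneqq\big(\{0\}\times\{0\}\times\I_{[0,c-g-1]}\big)\cup\big(\X_{f,p}\times\U_p\times\I_{[c-g,b]}\big).
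\]

\begin{lemma}\label{lem:extend}
Under Assumptions \ref{ass:set}--\ref{ass:ratio}, every plan can be extended by $q$ steps to a plan that costs no more. If the original plan ends at a level $\beta<b$, the extended plan costs at least $\sigma$ less.
\end{lemma}

\begin{proof}
Let the plan end in $(x_p,u_s,\beta)\in\X_f$. If $\beta\ge c-g$, set $\gamma=1$ and transmit $k_p(x_p)$ in the first new step. Otherwise $x_p=0$ and $u_s=0$; set $\gamma=0$ and do not transmit. In both cases, do not transmit in the other $q-1$ steps. By \eqref{eq:dyn}, the level after $i\in\I_{[1,q]}$ new steps is $\min\{\beta+ig-\gamma c,\,b\}\ge0$. The integer $qg-c$ is positive by Assumption~\ref{ass:ratio}, so the new final level satisfies
\begin{equation}\label{eq:gain}
\beta^+\ge\min\{\beta+1,\,b\}\ge\beta.
\end{equation}
If $\gamma=1$, Assumption~\ref{ass:set} and $\beta^+\ge c-g$ show that the extension is a plan, and by Assumption~\ref{ass:cost} the decrease of $V_{f,p}$ pays for the new stage costs. If $\gamma=0$, both statements hold because $x_p$ and $u_s$ stay at zero and $(0,0,\beta^+)\in\X_f$. The remaining term $V_{f,\beta}$ does not increase by \eqref{eq:gain}, and it drops by at least $\sigma$ if $\beta<b$.
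\end{proof}

\subsection{Convergence}\label{sec:conv}
The next statement is Theorem~1 of \cite{JWA19}, together with a count of the exceptional periods.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:set}--\ref{ass:ratio} hold and let $\Prob(x(0))$ be feasible. Then $\Prob(x(jM))$ is feasible for every $j\in\I_{\ge0}$, and $x_p(k)\to0$ and $u_s(k)\to0$ as $k\to\infty$. For all but at most $V^*(x(0))/\sigma$ indices $j$,
\begin{equation}\label{eq:sector}
\beta(jM+i)\ge b-(N-i)g\qquad\text{for all }i\in\I_{[0,M]}.
\end{equation}
In particular, $\beta(k)\in[\max\{0,b-Ng\},b]$ for all large $k$, and $\beta(jM)\in[\max\{0,b-(N-M)g\},b]$ for all large $j$.
\end{thm}

\begin{proof}
Suppose that $\Prob(x(jM))$ is feasible. Set $e_j=1$ if $\beta^*(N|jM)<b$, and $e_j=0$ otherwise. Extend the optimal plan $r$ times by Lemma~\ref{lem:extend} and delete its first $M$ steps, which are the ones executed in closed loop. What remains is a plan of length $N$ from $x((j+1)M)$. Hence the next problem is feasible, and
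\begin{equation}\label{eq:descent}
V^*(x((j+1)M))\le V^*(x(jM))-\sum_{k=jM}^{(j+1)M-1}\ell(x(k),u(k))-\sigma e_j.
\end{equation}
By induction this holds for all $j$. Summing over $j$ and using $V^*\ge0$ and $u_p(k)=u_s(k+1)$ gives
\begin{equation}\label{eq:sum}
\sum_{k=0}^{\infty}\Big(\|x_p(k)\|_Q^2+\|u_s(k+1)\|_R^2\Big)+\sigma\sum_{j=0}^{\infty}e_j\le V^*(x(0)).
\end{equation}
Thus $x_p(k)\to0$ and $u_s(k)\to0$, and $e_j=1$ for at most $V^*(x(0))/\sigma$ indices. For every other $j$ and $i\in\I_{[0,M]}$, the optimal plan takes the level from $\beta(jM+i)$ to $b$ in $N-i$ steps. Each step adds at most $g$ tokens, which proves \eqref{eq:sector}. The two sectors follow from $\beta\in\I_{[0,b]}$ and \eqref{eq:sector}, with $i\ge0$ and $i=M$, respectively.
\end{proof}

\begin{remark}\label{rem:ratio}
Assumption~\ref{ass:ratio} enters only through the first inequality in \eqref{eq:gain}. Without it, $qg\ge c$ still gives $\beta^+\ge\beta$. Then \eqref{eq:descent} and \eqref{eq:sum} hold without the terms in $e_j$, so recursive feasibility and convergence of $x_p$ and $u_s$ are retained.
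\end{remark}

\subsection{Integer Ratio of Cost and Rate}\label{sec:integer}
\cite{JWA19} conjectured that results similar to Theorem~\ref{thm:main} hold when $c/g$ is an integer. We confirm this under two local conditions. Section~\ref{sec:examples} shows that some additional condition is necessary.

\begin{prop}\label{prop:integer}
Let Assumptions \ref{ass:set} and \ref{ass:cost} hold and let $\Prob(x(0))$ be feasible. Suppose that $f_p$ is continuous at $(0,0)$ and that $0\in\operatorname{int}\X_{f,p}$. Then the conclusions of Theorem~\ref{thm:main} hold for any ratio $c/g$, with ``at most $V^*(x(0))/\sigma$'' replaced by ``finitely many''.
\end{prop}

\begin{proof}
By Remark~\ref{rem:ratio} and the end of the preceding proof, it suffices to show $\beta^*(N|jM)=b$ for large $j$. Starting from $x(jM)$, consider $N$ steps without a transmission. They end at the level
\[
h_j\coloneqq\min\{\beta(jM)+Ng,\,b\}\ge c.
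\]
As $j\to\infty$, the held input $u_s(jM)$ and the plant states $f_{p,i}(x_p(jM),u_s(jM))$, $i\in\I_{[0,N]}$, tend to zero. For large $j$, these steps therefore form a plan of cost less than $V_{f,\beta}(h_j)+\sigma$. Any plan ending below $h_j$ costs at least this much, so $\beta^*(N|jM)\ge h_j$. It follows that $\beta((j+1)M)+(N-M)g\ge h_j$, and hence $h_{j+1}\ge\min\{h_j+Mg,\,b\}$. Thus $h_j=b$, and with it $\beta^*(N|jM)=b$, for all large $j$.
\end{proof}

\section{Network with a Direct Link}\label{sec:link}
\subsection{Modified Setup}
In the second setup of \cite{JWA19}, the control has a further component $\delta\in\{0,1\}$ with $\gamma+\delta\le1$, which indicates a transmission that bypasses the bucket. The model changes to
\begin{align*}
u_p&=(\gamma+\delta)u_c+(1-\gamma-\delta)u_s,\\
\beta(k+1)&=\min\{\beta(k)+(1-\delta(k))g-\gamma(k)c,\,b\},\\
\ell(x,u)&=\|x_p\|_Q^2+\|u_p\|_R^2+\psi(b^2-\beta^2),\qquad\psi>0,\\
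\X_f&=\X_{f,p}\times\U_p\times\I_{[0,b]}.
\end{align*}
The terminal cost is unchanged, and we use their condition on the weights.

\begin{ass}\label{ass:weights}
It holds that $\sigma\ge\psi\big(qb^2-\tfrac16g^2(q-1)(q-2)(2q-3)\big)$.
\end{ass}

Their terminal control sequence begins with a direct transmission, so the link has to be available at the end of the horizon. We state this implicit requirement explicitly. Section~\ref{sec:examples} shows that it cannot be omitted.

\begin{ass}\label{ass:link}
Either $\delta$ is a decision variable restricted only by $\gamma+\delta\le1$, or $\delta(k)=1$ is prescribed exactly at the multiples of $q$ and $N$ is a multiple of $q$.
\end{ass}

\subsection{Convergence and Asymptotic Stability}
The following statement corresponds to Theorems 2 and 3 of \cite{JWA19}. Compactness of $\U_p$, which is assumed there for stability, is not needed.

\begin{thm}\label{thm:link}
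In the modified setup, let Assumptions \ref{ass:set}, \ref{ass:cost}, \ref{ass:weights} and \ref{ass:link} hold, let $q\ge2$, and let $\Prob(x(0))$ be feasible. Then every $\Prob(x(jM))$ is feasible and $x(k)\to(0,0,b)$. If moreover $N$ is a multiple of $q$ and $0\in\operatorname{int}\X_{f,p}$, then $(0,0,b)$ is asymptotically stable.
\end{thm}

\begin{proof}
Consider a plan that ends in $(x_p,u_s,\beta)$ at a time when the link is available. Send $k_p(x_p)$ over the link and do not transmit in the next $q-1$ steps. No tokens are spent, so the extension is a plan by Assumption~\ref{ass:set}. The plant terms of its cost do not increase in total, by Assumption~\ref{ass:cost}. If $\beta=b$, the level stays at $b$ and no bucket cost is added. If $\beta<b$, then $V_{f,\beta}$ drops by at least $\sigma$, because $(q-1)g\ge1$. The level after $i\in\I_{[1,q]}$ new steps is at least $(i-1)g$, because $(q-1)g<c\le b$. The new stage costs on the bucket therefore total at most
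\[
\psi\Big(qb^2-g^2\sum_{i=1}^{q-1}(i-1)^2\Big)\le\sigma,
\]
where the inequality is Assumption~\ref{ass:weights}. In both cases the extension costs no more than the original plan.

By Assumption~\ref{ass:link}, each optimal plan can be extended $r$ times in this way. Deleting $M$ steps and summing as in Theorem~\ref{thm:main} yields recursive feasibility and
\begin{equation}\label{eq:sumlink}
\sum_{k=0}^\infty\Big(\|x_p(k)\|_Q^2+\|u_s(k+1)\|_R^2+\psi\big(b^2-\beta(k)^2\big)\Big)\le V^*(x(0)).
\end{equation}
Hence $x(k)\to(0,0,b)$.

Under the additional hypotheses, every $x(0)\in\X$ close enough to $(0,0,b)$ lies in $\X_f$ and has $\beta(0)=b$. Extending the plan of length zero $N/q$ times shows that $\Prob(x(0))$ is feasible with $V^*(x(0))\le V_{f,p}(x_p(0))$. This bound tends to zero as $x(0)\to(0,0,b)$, so \eqref{eq:sumlink} gives stability.
\end{proof}

\section{Examples}\label{sec:examples}
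The first example shows that Assumption~\ref{ass:ratio} cannot simply be deleted from Theorem~\ref{thm:main}. Take $f_p(x_p,u_p)=x_p+u_p$ with $\X_p=\U_p=\R$, $Q=R=1$, $c=g=1$, $b=2$, $N=M=q=1$ and any $\sigma>0$. Assumptions \ref{ass:set} and \ref{ass:cost} hold with
\[
\X_{f,p}=[0,\infty),\qquad k_p(x_p)=-x_p,\qquad V_{f,p}(x_p)=2x_p^2.
\]
From a state $(a,-2a,0)$ with $a>0$, holding the input leads to $-a\notin\X_{f,p}$, so the controller must transmit. The cost $a^2+u_c^2+2(a+u_c)^2+4\sigma$ has the unique minimizer $u_c=-2a/3$. This input is feasible and leads to $(a/3,-2a/3,0)$, a state of the same form. The plant converges, but $\beta(k)=0$ for all $k$, whereas the upper sector is $[1,2]$.

The second example shows that, with a prescribed periodic link, Theorem~\ref{thm:link} can fail if $q$ does not divide $N$. Take $f_p(x_p,u_p)=2x_p+u_p$ with $\X_p=\{0,3,4,6\}$, $\U_p=\{0,-8\}$, $g=1$, $c=b=q=M=2$ and $N=3$. Assumptions \ref{ass:set} and \ref{ass:cost} hold with $\X_{f,p}=\{0\}$, $k_p(0)=0$ and $V_{f,p}(0)=0$, and the weights are arbitrary. From $x(0)=(3,0,1)$, the constraints force the plant states $3,6,4,0,0$ and the inputs $0,-8,-8,0$. The change of input at $k=1$ is affordable, so $\Prob(x(0))$ is feasible. It leaves $\beta(2)=\beta(3)=0$, so the change at $k=3$ is not affordable and $\Prob(x(2))$ is infeasible.

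\section{Summary and Outlook}\label{sec:summary}
We derived the upper-sector theorem of \cite{JWA19}, under its original hypotheses, from the fact that a plan can be extended at no cost, and at a gain of $\sigma$ unless it ends with a full bucket. One telescoping sum then yields convergence of the plant state, the stored input and the bucket level. The same reasoning applies to the direct link under Assumptions \ref{ass:weights} and \ref{ass:link} and $q\ge2$. For integer $c/g$, refilling can fail, but it is guaranteed if the plant is continuous at the origin and the origin is interior to its terminal set.

Theorem~\ref{thm:main} limits the number of exceptional periods but does not say when the last one occurs. An estimate of this time would indicate how closely set point changes may follow each other.

\end{document}
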